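# How Much Does the Support of the Measurements Help Sparse Recovery over Graphs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sparse flow on the edges of a graph is measured through the incidence matrix, the vertices with zero measurement rule out part of the graph. Zhao, Kaba, Vidal, Robinson and Mallada proposed deleting these vertices before running $\ell_1$-minimization, and found in experiments that this helps. We ask how much it can help. For random signals, we prove that on every graph it raises the tolerable density of nonzero entries by at most an absolute constant factor. The same holds for weighted $\ell_1$-minimization with weights that depend arbitrarily on the support of the measurements. Nothing is assumed about degrees, girth or expansion. Our general constant is very large, but in the limit of small failure probability the best constant is exactly $4$. The analogous bound already fails for the boundary matrix of a tetrahedron.

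## I. INTRODUCTION

Let $A$ be the incidence matrix of a graph $G=(V,E)$, let $\bar x\in\mathbb R^E$ be a sparse flow, and let $y=A\bar x$ record the net flow into each vertex. The standard way to recover $\bar x$ is to solve
$$\min_x \|x\|_1\quad\text{s.t.}\quad Ax=y. \tag{1}$$
Zhao et al. [1] proved that (1) recovers all signals supported on $S$ exactly when $S$ contains fewer than half of the edges of every cycle; see also [2].

They also proposed a *subgraph algorithm* [1, Algorithm 1], which solves (1) on the subgraph induced by $\operatorname{supp}(y)$. Zero measurements are used in a similar way in [3]. The subgraph algorithm is an instance of the weighted problem
$$\min_x \sum_{e\in E} w_e|x_e|\quad\text{s.t.}\quad Ax=y, \tag{2}$$
with $w_e=1$ if both ends of $e$ lie in $\operatorname{supp}(y)$, and $w_e=\infty$ otherwise. It can discard almost all of a large graph, so one might expect its advantage to grow with the graph. The evidence in [1] consists of small examples and simulations, and we know of no general bound on the gain.

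Weighted $\ell_1$-minimization with prior support information has been analyzed for Gaussian matrices and under restricted isometry assumptions [4], [5]. Those results do not cover incidence matrices. The closest work concerns cycle codes, where decoding is governed by whether a random edge set contains half of a cycle. Decreusefond and Zémor [6] bounded the threshold for regular graphs, and Tillich and Zémor [7] attained the bound with Ramanujan graphs. Later work treats graphs of given average degree [8] and nonbinary alphabets [9]. These results locate thresholds within classes of graphs, whereas we compare decoders on one arbitrary graph.

Our contributions are the following.

1. We show that (1) is optimal up to a constant factor among all decoders (2) whose weights are chosen from $\operatorname{supp}(y)$. If such a decoder fails with probability at most $\varepsilon\le 1/2$ at density $p$, then (1) does so at density $cp$, where $c>0$ depends on neither $G$ nor $\varepsilon$.
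2. We show that, at that smaller density, the support even satisfies the cycle condition of [1] with probability at least $1-\varepsilon$. That condition therefore determines the threshold of the whole class of decoders up to a constant.
3. For a fixed graph and $\varepsilon\to0$, we show that the gain is less than $4$. The subgraph algorithm approaches $4$ on long even cycles.

The proof plants a random structure and takes a second moment, as in [11]. The general theorems of this kind [10], [11] lose a logarithm of the size of the structure, which we avoid through Lemma 4. Our recursive classification of paths is modelled on the admissible and good paths of Conlon, Janzer and Lee [12].

Section II fixes the model. Section III contains the results and their proofs, Section IV gives examples that mark their limits, and Section V concludes.

## II. PRELIMINARIES

### A. Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We use the convention $\infty\cdot0=0$ and the inequality
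$$\sum_{i=1}^{n-1}\frac1{i^2(n-i)^2}=\frac1{n^2}\sum_{i=1}^{n-1}\Big(\frac1i+\frac1{n-i}\Big)^2\le\frac7{n^2}. \tag{3}$$

### B. Graph theory

Graphs are finite and simple, and need not be connected. The orientation that defines $A$ plays no other role. Paths and cycles have no repeated vertices. For $S\subseteq E$, let $V(S)$ be the set of ends of edges of $S$.

An *arc* is an edge with either of its two directions. A *rooted $L$-cycle* is a cycle $(v_0,\dots,v_L=v_0)$, $L\ge3$, with a chosen start and direction. Its arcs are $a_i=(v_{i-1},v_i)$ for $1\le i\le L$, and those with $i$ odd are *marked*.

### C. Sparse recovery

Let $S_p$ contain each edge independently with probability $p$. A *signal of density $p$* has support $S_p$ and, as in the simulations of [1], independent standard normal nonzero entries. Almost surely $\operatorname{supp}(y)=V(S_p)$.

**Definition 1.** A *rule* assigns a weight vector $w^U\in[0,\infty]^E$ to each $U\subseteq V$. It *recovers* $\bar x$ if, for $w=w^{\operatorname{supp}(y)}$, the signal $\bar x$ has finite cost and is the unique solution of (2).

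Let $f_1(p)$ be the failure probability of (1) at density $p$. Let $f_*(p)$ be the smallest failure probability of any rule. The best rule may depend on $G$ and $p$, and need not be efficiently computable. The tolerable densities are
$$p_1(\varepsilon)=\sup\{p:f_1(p)\le\varepsilon\},\qquad p_*(\varepsilon)=\sup\{p:f_*(p)\le\varepsilon\}.$$

We recall the standard optimality criterion for flows.

**Lemma 1.** A signal $\bar x$ of finite cost is the unique solution of (2) if and only if $w(F)<w(C\setminus F)$ for every rooted cycle $C$, where $F$ is the set of edges on which $\bar x$ flows in the direction of $C$.

*Proof.* Subtracting a small flow around $C$ changes the cost at the rate $w(C\setminus F)-w(F)$. Every nonzero null vector of $A$ is a positive combination of cycle flows without cancellation, and the rates add. The claim follows by convexity. ∎

**Definition 2.** A set $S\subseteq E$ is *$w$-safe* if $w(S\cap C)<w(C\setminus S)$ for every cycle $C$. It is *safe for a rule* if it is $w^{V(S)}$-safe.

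Subsets of $w$-safe sets are $w$-safe, and a safe set contains no cycle. For unit weights, safety is the condition of [1, Theorem 3]. Put
$$\beta(p)=\Pr(S_p\text{ is unsafe for unit weights}),\qquad \gamma(p)=\min_{\text{rules}}\Pr(S_p\text{ is unsafe for the rule}).$$
Then $\beta$ is nondecreasing and $f_1\le\beta$.

## III. MAIN RESULTS

Problem (1) can fail when the support occupies any half of a cycle. The subgraph algorithm fails only if the support also touches every vertex of that cycle. The expected numbers of the two configurations are easy to compare, but expectations can be misleading.

For instance, join two vertices by $n$ internally disjoint paths of length three. The expected number of half-occupied cycles is large once $p\gg n^{-2/3}$. Yet $\beta(p)\le3np^2$, because some path must contain two support edges. An arbitrary graph can contain many overlapping bundles of this kind, of many lengths. We therefore address three questions in turn.

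1. Which supports are difficult for every rule?
2. Which families of cycles force such supports to appear?
3. If no such family exists, why does (1) succeed at a comparable density?

### A. Supports That Are Difficult for Every Rule

We first reduce the problem to a bound on $\gamma$.

**Lemma 2.** (a) If $t\ge1$ is an integer and $tp\le p'\le1$, then $1-\gamma(p')\le(1-\gamma(p))^t$. In particular, $\gamma$ is nondecreasing.

(b) If $p\le1/2$, then $f_*(2p)\ge\gamma(p)$.

*Proof.* (a) Write $S_{p'}$ as the union of independent copies $S^1,\dots,S^t$ of $S_p$ and a further independent set $S'$. Condition on $S'$ and all the $V(S^i)$. This fixes the weights and leaves the $S^i$ independent. The union is therefore safe with conditional probability at most $\prod_i\psi(V(S^i))$, where
$$\psi(U)=\max_w\Pr(S_p\text{ is $w$-safe}\mid V(S_p)=U).$$
Finally, $\mathbb E\,\psi(V(S_p))=1-\gamma(p)$.

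(b) We use McDiarmid's edge-by-edge comparison [13]. Condition on the support $S$ of a signal of density $2p$, which fixes $w$. Call an arc open if the signal flows along it. By Lemma 1, recovery fails if the open arcs of some rooted cycle weigh at least as much as its other arcs.

Each edge of $S$ has exactly one open arc, chosen uniformly. One edge at a time, replace this by opening both arcs with probability $1/2$ and neither otherwise. A cycle uses at most one arc of the edge. Hence, given the other edges, the event either holds regardless, or holds exactly when one of $i\in\{0,1,2\}$ specified arcs is open. In the second case its probability changes from $i/2$ to $\min(i,1)/2$, so it does not increase.

At the end, the event says that a uniformly random subset $S^\circ$ of $S$ is not $w^{V(S)}$-safe. We can generate this pair as $S^\circ\sim S_p$ and $S=S^\circ\cup S'$, with $S'\sim S_{p/(1-p)}$ independent. For fixed $S'$, the map $U\mapsto w^{U\cup V(S')}$ is a rule. The event thus has probability at least $\gamma(p)$. ∎

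**Definition 3.** A set $S\subseteq E$ is *ambiguous* if it contains a cycle, or if some other multiset of edges of $G$ has the same degree as $S$ at every vertex.

Supersets of ambiguous sets are ambiguous.

**Lemma 3.** For $p<1$, we have $\Pr(S_p\text{ is ambiguous})\le2\gamma(p)$.

*Proof.* Fix $w$. Two $w$-safe sets $O,O'$ with the same degree parities are equal. Otherwise their symmetric difference would contain a cycle $C$, and $w(O\cap C)<w(O'\cap C)<w(O\cap C)$.

It follows that two multisets of edges with the same degrees and $w$-safe supports are equal. Indeed, their sets of edges of odd multiplicity coincide. Subtract this set, halve the multiplicities, and repeat.

Now give the edges independent multiplicities, each equal to $j\ge0$ with probability $(1-p)p^j$. The support is distributed as $S_p$. Condition on the degree vector. The multiset is then uniform among the realizations of that vector, and the weights of any given rule are fixed. If there are at least two realizations, the support is unsafe with probability at least $1/2$. If there is only one and its support is ambiguous, then the support contains a cycle and is unsafe. ∎

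### B. Planting Every Other Edge of a Cycle

Fix an integer $N\ge6$. Let $C$ be a random rooted $L$-cycle. For a set $J$ of marked positions, let $\pi_J$ be the largest probability of any value of $(a_i)_{i\in J}$, with $\pi_\emptyset=1$. Define
$$\Lambda(C)=\sum_J\big(N^{|J|}\pi_J\big)^{1/2}.$$

**Lemma 4.** Suppose that $L$ is even, or that the law of $C$ is invariant under moving the root along the cycle. Then
$$\gamma(6/N)\ge\frac1{48\,\Lambda(C)^2}.$$

*Proof.* Let $R_0,R_1,R_2$ be random sets of arcs, independent of each other and of $C$. In each, every edge independently contributes at most one arc, each direction having probability $1/N$. A set of arcs is called ambiguous or safe according to its underlying edges.

The edges underlying $R=R_0\cup R_1\cup R_2$ have density $1-(1-2/N)^3\le6/N$. Fix a rule attaining $\gamma$ at that density. Call a set *bad* if it is ambiguous or unsafe for this rule. By Lemmas 2 and 3,
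$$\Pr(R\text{ is bad})\le3\gamma(6/N). \tag{4}$$

Let $t_1,\dots,t_k$ be the marked arcs of $C$ in order, and put $T_m=\{t_1,\dots,t_m\}$. We claim that $R\cup T_k$ is bad with probability at least $1/2$. For even $L$, the set $T_k$ is ambiguous. For odd $L$, moving the root one step gives a marked set $T_k^+$ with the same law. Both sets have vertex set $V(C)$, so $R\cup T_k$ and $R\cup T_k^+$ receive the same weights. Together the two marked sets contain every edge of $C$, so these unions cannot both be safe. This proves the claim.

*Stopping the planting.* For $i=0,1$, let $m_i$ be the least $m\in\{1,\dots,k\}$ for which $R_i\cup T_m$ is ambiguous, or $k$ if there is none. Write $m=m_0$, and average over $C$ alone to define
$$\Phi=\mathbb E_C\Big[N^m\,\mathbf 1\{T_{m-1}\subseteq R_1,\ t_m\in R_2\}\,\mathbf 1\{m=1\text{ or }R_1\text{ is unambiguous}\}\Big].$$
Given $C$ and $R_0$, the first event has probability $N^{-m}$. Conditioning on it adds the prescribed edges to $R_1$ and $R_2$. If $R\cup T_k$ is bad, then so is $R\cup T_m$, because either $m=k$ or $R_0\cup T_m$ is ambiguous. If $m_1\ge m_0$, then $m=1$ or $R_1\cup T_{m-1}$ is unambiguous. Consequently,
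$$\mathbb E\big[\Phi\,\mathbf 1\{R\text{ is bad}\}\big]\ge\Pr(R\cup T_k\text{ is bad},\ m_1\ge m_0)\ge\tfrac14, \tag{5}$$
where the last step uses the symmetry between $R_0$ and $R_1$.

*Overlaps respect the order.* Expand $\Phi^2$ using an independent copy $C'$. In a nonzero term, the common arcs of $T_{m-1}$ and $T'_{m'-1}$ occur in the same order on both cycles.

To see this, say that $(a,b)$ *leads to* $(c,d)$ if $bc\in E$, $c\ne a$ and $d\ne b$. Each $t_j$ leads to $t_{j+1}$. Two common arcs in opposite orders would force $m>1$, so $R_1$ would be unambiguous. They would also give a cyclic sequence of distinct arcs $(x_i,y_i)$ of $R_1$, each leading to the next. These arcs lie on distinct edges. The set $\{x_iy_i\}$ has the same degrees as the multiset $\{y_ix_{i+1}\}$. If the two differ, the set is ambiguous. If they agree, the set carries a closed nonbacktracking walk and so contains a cycle. Either case is a contradiction.

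*The second moment.* Given $C,C',R_0$, the expectation of a term is at most $N^s$, where
$$s=|T_{m-1}\cap T'_{m'-1}|+\mathbf 1\{t_m=t'_{m'}\}.$$
If that expectation is nonzero, the two marked sequences have a common subsequence of length $s$. Hence
$$\mathbb E\,\Phi^2\le\sum_{|J|=|J'|}N^{|J|}\Pr\big((a_i)_{i\in J}=(a'_i)_{i\in J'}\big)\le\sum_{|J|=|J'|}N^{|J|}\sqrt{\pi_J\pi_{J'}}\le\Lambda(C)^2.$$
Cauchy–Schwarz and (5) give $\Pr(R\text{ is bad})\ge1/(16\Lambda(C)^2)$. Now apply (4). ∎

**Remark 1.** Without the restriction on the order, the sum would include all $|J|!$ ways to match $J$ with $J'$. Removing this factor is what makes our constant independent of the lengths of the cycles.

### C. Counting Paths When Some Rule Succeeds

Throughout this subsection we assume that
$$\gamma(6/N)<1/1728. \tag{6}$$
By Lemma 4, no random cycle covered by that lemma has $\Lambda(C)\le6$. Set
$$\tau=N^{-1/2},\quad\kappa=10^{-3},\quad\theta=\kappa^2\tau,\quad c_0=1,\quad c_j=\frac1{400(j+1)^4}\ \ (j\ge1).$$
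Thus $N\theta\tau=\kappa^2$, and (3) gives
$$\Big(\sum_{i=1}^{\ell-1}\sqrt{c_ic_{\ell-i}}\Big)^2\le\frac{c_\ell}8. \tag{7}$$
A path of length $\ell$ has *mass* $\theta^\ell$. A *block* of a $V\times V$ matrix is a submatrix with at most $N$ rows and at most $N$ columns.

**Definition 4.** We classify paths by induction on their length $\ell\ge1$. A path is *admissible* if all its proper subpaths of positive length are light. Let $W_\ell(u,v)$ be the total mass of admissible paths of length $\ell$ from $u$ to $v$. The pair $(u,v)$ is *$\ell$-heavy* if $W_\ell(u,v)>c_\ell\tau$. An admissible path of length $\ell$ is *critical* if its ends are $\ell$-heavy, and *light* otherwise.

Let $B_\ell(u,v)$ be the total mass of light paths of length $\ell$ from $u$ to $v$, and put $B_0=I$. These matrices are symmetric. Single edges are light, and for $\ell\ge1$ the entries of $B_\ell$ are at most $c_\ell\tau$.

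**Lemma 5.** Every block of $W_2$ has Frobenius norm less than $c_2$. Every block of $B_1$ has spectral norm at most $c_1$.

*Proof.* For $u\ne v$, let $d(u,v)$ be the number of common neighbors. The number of rooted $4$-cycles is $n=\sum_{u\ne v}d(d-1)$. Suppose that $n\ge64N^2$.

Call an arc *popular* if it is the first arc of more than $n/N$ rooted $4$-cycles. There are fewer than $N$ popular arcs. Let $d_0(u,v)$ count the paths from $u$ to $v$ made of two popular arcs. A pair of such paths with the same ends is determined by the first arc of one and the second arc of the other, so $\sum d_0^2\le N^2$. Hence $a_1$ and $a_2$ are both popular in at most $\sum d_0(d-1)\le N\sqrt n\le n/8$ rooted cycles.

At least $n/2$ rooted cycles therefore have no two cyclically consecutive popular arcs. Each has two opposite unpopular arcs. By rotation, at least $n/4$ have $a_1$ and $a_3$ unpopular. A uniform choice among these has $\pi_{\{1\}},\pi_{\{3\}}\le4/N$ and $\pi_{\{1,3\}}\le4/n$. This gives $\Lambda\le1+2+2+\frac14$, a contradiction.

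Thus $n<64N^2$. Since $d^2\le2d(d-1)+1$, every block of $d$, with zero diagonal, has Frobenius norm at most $12N$. So the blocks of $W_2$ have Frobenius norm at most $12\kappa^4<c_2$. A block $M$ of $B_1$ satisfies $\|M\|^2=\|MM^T\|\le\theta^2(N+12N)\le c_1^2$. ∎

For longer paths we must allow for bundles of odd length, like the one at the start of this section. Put $h_\ell(t)=t$ for even $\ell$, and $h_\ell(t)=\min(t,c_\ell\tau)$ for odd $\ell$.

**Proposition 1.** For all $\ell\ge2$ and all $X,Y\subseteq V$ of size at most $N$,
$$\sum_{u\in X,\,v\in Y}W_\ell(u,v)\,h_\ell(W_\ell(u,v))<c_\ell^2. \tag{8}$$
In particular, every block of $B_\ell$ has Frobenius norm at most $c_\ell$.

*Proof.* We use induction, starting from Lemma 5. Let $\ell\ge3$, and suppose that the sum equals $z^2$ with $z\ge c_\ell$. By induction, the blocks of $B_j$ have spectral norm at most $c_j$ for $0\le j<\ell$, and Frobenius norm at most $c_j$ for $2\le j<\ell$. Let $H$ equal $h_\ell(W_\ell)$ entrywise on $X\times Y$, and zero elsewhere. Then $\|H\|_F\le z$. We will construct a random $2\ell$-cycle with $\Lambda\le6$.

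*Step 1: discarding bottlenecks.* Call an admissible path $(v_0,\dots,v_\ell)$ from $X$ to $Y$ *regular* if
$$\sum_{u\in X}B_i(u,v_i)^2\le c_i^2\tau^2\quad\text{and}\quad\sum_{v\in Y}B_i(v_{\ell-i},v)^2\le c_i^2\tau^2\qquad(2\le i<\ell), \tag{9}$$
and
$$(B_iHB_j)(v_i,v_{\ell-j})\le c_ic_jz\tau\qquad\text{for }(i,j)\in\{(1,0),(0,1),(1,1)\}. \tag{10}$$
Each inequality in (9) is violated by fewer than $N$ vertices, because $N\tau^2=1$. The blocks of $B_iHB_j$ have Frobenius norm at most $c_ic_jz$, so each inequality in (10) is violated by fewer than $N$ pairs.

We can therefore attach to each position $0<i<\ell$ at most three sets of at most $N$ vertices, so that every irregular path visits one of these sets at its position. An admissible path splits at $v_i$ into two light paths, one of which has length at least two. Hence the paths through one such set contribute a matrix of Frobenius norm at most $c_ic_{\ell-i}$. By (7), all irregular paths together contribute Frobenius norm at most $3c_\ell/8\le z/2$.

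Let $W^\circ$ be the mass matrix of the regular paths, and let $Z=\sum W^\circ h_\ell(W^\circ)$. The function $t\mapsto\sqrt{t\,h_\ell(t)}$ is at most $t$. It is also subadditive, since its ratio to $t$ is nonincreasing. The triangle inequality now gives
$$\sqrt Z\ge z/2\ge c_\ell/2. \tag{11}$$

*Step 2: forming cycles.* Give an ordered pair $(P,P')$ of regular paths from $u$ to $v$ the mass $\theta^{2\ell}\rho(u,v)$, where $\rho=h_\ell(W^\circ)/W^\circ\le1$. The total mass is $Z$, and $\rho W^\circ\le H$.

Consider the pairs with $v_i=v'_j$, where $0<i,j<\ell$. Given $P'$, the possible paths $P$ have mass at most $c_ic_{\ell-i}\tau^2$. Also $\sum\rho W^\circ\le N\sqrt Z$, by Cauchy–Schwarz. These pairs thus have mass at most $c_ic_{\ell-i}\sqrt Z$, and by symmetry at most $c_jc_{\ell-j}\sqrt Z$. Take the geometric mean and sum over $i,j$. By (7) and (11), the pairs sharing an interior vertex have mass at most $c_\ell\sqrt Z/8\le Z/4$.

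Choose one of the remaining pairs with probability proportional to its mass. Let $C$ be $P$ followed by the reverse of $P'$. We call $P$ and $P'$ its *sides*. The normalizing mass is at least $z^2/8$.

*Step 3: bounding $\pi_J$.* Prescribe the arcs at a nonempty set $J$ of marked positions. If a side contains $r\ge1$ of them, they cut it into *pieces* of lengths $j_0,\dots,j_r\ge0$ with sum $\ell-r$. Assign that side the factor $c_{j_0}\cdots c_{j_r}$. Assign a side without prescribed arcs the factor $z$. Writing $F,F'$ for the two factors, we claim that the compatible pairs have mass at most
$$(\theta\tau)^{|J|}FF'. \tag{12}$$

The prescribed arcs contribute $\theta^{|J|}$. They leave $|J|$ gaps on the cycle, each of odd length and with prescribed ends. We bound the gaps separately, dropping $\rho$ except in the third case.

- *The gap lies in a single piece.* It is a light path of length $j$ with prescribed ends, and contributes at most $c_j\tau$.
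- *The gap consists of two pieces of lengths $i,j\ge1$ that meet in $X$ or in $Y$.* Say they meet in $X$, and let $x,x'$ be the ends of the gap. It contributes at most $\sum_{u\in X}B_i(u,x)B_j(u,x')$. Since $i+j$ is odd, one length is at least two. By (9), Cauchy–Schwarz and the block bounds, the sum is at most $c_ic_j\tau$.
- *The gap consists of a whole side and the end pieces of the other side, of lengths $i,j\ge0$.* Summing over the whole side, together with $\rho$, gives at most $H$. The gap therefore contributes at most $(B_iHB_j)(v_i,v_{\ell-j})$, where the vertices are those of the other side. This is at most $c_ic_jz\tau$. For $\max(i,j)\ge2$, use (9) and $\|H\|\le z$. For $\max(i,j)=1$, use (10). For $i=j=0$, the length $\ell$ is odd, so the entries of $H$ are at most $c_\ell\tau\le z\tau$.

Multiplying these bounds proves (12). It follows that
$$\big(N^{|J|}\pi_J\big)^{1/2}\le\sqrt8\,\kappa^{|J|}\sqrt{F/z}\,\sqrt{F'/z},$$
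and this also holds for $J=\emptyset$.

The sum over $J$ factors over the two sides. We have $\sqrt{c_j}\le(j+1)^{-2}$ and $z^{-1/2}\le20(\ell+1)^2$. By repeated use of (3), the sum of $\sqrt{F/z}$ over all placements of $r$ arcs on one side is at most $20\cdot7^r$. Hence
$$\Lambda(C)\le\sqrt8\Big(1+20\sum_{r\ge1}(7\kappa)^r\Big)^2<6,$$
a contradiction. ∎

Each $\ell$-heavy pair contributes more than $c_\ell^2/N$ to (8). So there are fewer than $N$ ordered $\ell$-heavy pairs in the whole graph. By symmetry they lie in $D_\ell\times D_\ell$ for some set $D_\ell$ of fewer than $N$ vertices. Applying (8) to this block gives
$$\sum_{\ell\text{-heavy}}W_\ell^2\le c_\ell^2\quad(\ell\text{ even}),\qquad\sum_{\ell\text{-heavy}}W_\ell\le c_\ell/\tau\quad(\ell\text{ odd}). \tag{13}$$

It remains to count the cycles that avoid these pairs. Call a cycle *light* if every path in it is light.

**Lemma 6.** The number $n_L$ of light rooted $L$-cycles satisfies $n_L\theta^{2\lceil L/2\rceil}\le L^2$.

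*Proof.* Suppose that $Z=n_L\theta^{2\lceil L/2\rceil}>L^2$. Choose a light rooted $L$-cycle uniformly; this law is invariant under moving the root. Prescribing $r\ge1$ marked arcs leaves gaps of lengths $j_1,\dots,j_r$. A gap of length $j\ge1$ has mass at most $c_j\tau$. At most one gap has length zero, and only if $L$ is odd, in which case $Z$ has a spare factor $\theta\le\tau$. Thus $\pi_J\le(\theta\tau)^rc_{j_1}\cdots c_{j_r}/Z$.

The set $J$ is determined by its first position and its gap lengths, and $\sum_{j\ge0}\sqrt{c_j}\le2$. Hence $\Lambda\le1+LZ^{-1/2}\sum_{r\ge1}(2\kappa)^r<2$, a contradiction. ∎

### D. A Constant Bound on the Gain for Every Graph

We now use these counts to show that unweighted recovery succeeds.

**Proposition 2.** If (6) holds and $p=1/(4\cdot10^{16}N)$, then $\beta(p)<1/2$.

*Proof.* Put $\lambda=\sqrt p$ and $\sigma=1/100$, so that $2\lambda=\sigma\theta$. Give each edge the cost $-1$ if it lies in $S_p$, and $+1$ otherwise. We must bound the probability that some cycle has cost at most zero. For each edge, $\mathbb E\,\lambda^{\text{cost}}\le2\lambda$.

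An $L$-cycle has cost at most zero with probability at most $2^Lp^{\lceil L/2\rceil}\le(\sigma\theta)^{2\lceil L/2\rceil}$. By Lemma 6, the light cycles contribute at most $\sum_{L\ge3}L^2\sigma^L<0.01$.

A path of odd length $\ell$ has negative cost with probability at most $2^\ell p^{(\ell+1)/2}=\lambda(\sigma\theta)^\ell$. By (13), the probability that some critical path of odd length has negative cost is at most $\sum_{\ell\ge3}\lambda\sigma^\ell c_\ell/\tau<0.01$. Outside this event, all such paths have cost at least one.

Every cycle that is not light can be written as $Q_1P_1\cdots Q_rP_r$, with each $Q_i$ critical and each $P_i$ light or of length zero. To obtain this form, start with any minimal non-light path $Q_1$. Then repeatedly take the shortest non-light prefix of what remains, which ends in a critical path. If $r=1$, then $P_1$ has positive length.

Form a *skeleton* from this decomposition. Whenever $Q_i$ has odd length $\ell$ and ends $u,v$ with $\sigma^\ell W_\ell(u,v)>\lambda$, replace it by a *link* of cost one that records only $(\ell,u,v)$. Outside the event above, this does not increase the cost. By Markov's inequality, a fixed skeleton with $a$ links and $b$ remaining edges has cost at most zero with probability at most $\lambda^a(\sigma\theta)^b$.

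Let $M_\ell$ vanish outside the $\ell$-heavy pairs. On those pairs, let it equal $\sigma^\ell W_\ell$ for even $\ell$, and $\min(\lambda,\sigma^\ell W_\ell)$ for odd $\ell$. Put $\Gamma=\sum_{j\ge0}\sigma^jB_j$. The union bound over distinct skeletons is at most
$$\sum_{\ell\ge2}\operatorname{tr}\big(M_\ell(\Gamma-I)\big)+\sum_{r\ge2}\ \sum_{\ell_1,\dots,\ell_r\ge2}\operatorname{tr}\big(M_{\ell_1}\Gamma\cdots M_{\ell_r}\Gamma\big). \tag{14}$$

By (13), $\|M_\ell\|_F^2$ is at most $\sigma^{2\ell}c_\ell^2$ for even $\ell$, and at most $\lambda\sigma^\ell c_\ell/\tau$ for odd $\ell$. Both bounds are at most $\sigma^\ell$, so $\sum_{\ell\ge2}\|M_\ell\|_F\le1/90$.

The matrix $M_\ell$ has fewer than $N$ nonzero entries, and the entries of $\Gamma-I$ are at most $\tau$. By Cauchy–Schwarz, the first sum in (14) is at most $1/90$.

In the second sum, each $\Gamma$ may be restricted to a block $D_{\ell_i}\times D_{\ell_{i+1}}$, with cyclic indices. This block has spectral norm at most $\sum_j\sigma^jc_j\le2$. Since $r\ge2$, each trace is at most $\prod_i2\|M_{\ell_i}\|_F$. The second sum is therefore at most $\sum_{r\ge2}45^{-r}<0.01$. The four contributions total less than $1/2$. ∎

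**Theorem 1.** Let $K=10^{22}$. For every graph, every $p>0$, and every integer $t\ge1$ with $tKp\le1$,
$$f_*(tKp)\ \ge\ 1-e^{-t\beta(p)}\ \ge\ 1-e^{-tf_1(p)}.$$

*Proof.* We may assume that $\beta=\beta(p)>0$. Let $G'$ consist of $r=\lceil1/\beta\rceil\le2/\beta$ disjoint copies of $G$. Then $\beta_{G'}(p)=1-(1-\beta)^r>1/2$.

Put $N=\lfloor1/(4\cdot10^{16}p)\rfloor$ and $K_0=5\cdot10^{17}$. Then $N\ge6$ and $6/N\le K_0p$. Proposition 2 and monotonicity give $\gamma_{G'}(K_0p)\ge1/1728$. Using the best rule for $G$ on each copy shows that $\gamma_{G'}\le r\gamma_G$. Hence $\gamma_G(K_0p)\ge\beta/3456$. Since $tKp=2\cdot10^4\,tK_0p$, Lemma 2 yields
$$1-f_*(tKp)\le(1-\beta/3456)^{10^4t}\le e^{-t\beta}.\qquad∎$$

**Corollary 1.** Let $0<\varepsilon\le1/2$. On any graph, if some rule fails with probability at most $\varepsilon$ at density $p$, then $f_1(p/2K)\le\beta(p/2K)\le\varepsilon$. Consequently,
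$$p_1(\varepsilon)\le p_*(\varepsilon)\le2K\,p_1(\varepsilon).$$

*Proof.* Apply Theorem 1 with $t=2$, and use $1-e^{-2\varepsilon}\ge\varepsilon$. ∎

**Remark 2.** The value of $K$ is not optimized and gives no useful numerical estimate. The content of Corollary 1 is that the gain stays bounded along every sequence of graphs and failure probabilities $\varepsilon\le1/2$.

### E. The Sharp Constant for Small Failure Probability

When the graph is fixed and $\varepsilon\to0$, only the shortest cycles matter and the constant can be found exactly.

**Theorem 2.** Let $G$ have finite girth $g$, and put $k=\lceil g/2\rceil$. Then
$$\limsup_{\varepsilon\to0}\frac{p_*(\varepsilon)}{p_1(\varepsilon)}\le\binom{2k}k^{1/k}<4.$$
Equality holds in the first inequality when $G$ is a cycle of length $2k$.

*Proof.* Let $\mathcal U$ be the family of vertex sets of cycles of length $2k-1$ or $2k$. By Lemma 1, a signal on which (1) fails has at least $k$ nonzero entries. If it has exactly $k$, it flows in one direction along $k$ edges of such a cycle.

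There are at most $2\binom{2k}k|\mathcal U|$ such sign patterns. For $g\ge4$ this holds because the cycles are chordless, so each is determined by its vertex set. For $g=3$, a vertex set carrying more than one cycle spans a $K_4$. Its failing patterns on adjacent edges are already counted by triangles, and it has $12=2\binom42$ patterns on disjoint edges. Thus, as $p\to0$,
$$f_1(p)\le\Big(2\tbinom{2k}k|\mathcal U|+o(1)\Big)(p/2)^k.$$

Now fix a rule, a set $U\in\mathcal U$, and a rooted cycle on $U$. The marked edges of this cycle, and those of its rotation by one step, are two $k$-sets with vertex set $U$ that together cover the cycle. One of them weighs at least as much under $w^U$ as the rest of the cycle. The rule fails on the two sign patterns that flow along this set in a common direction. Hence $f_*(p)\ge(2|\mathcal U|-o(1))(p/2)^k$. Also $f_*(p)\ge p^g$, so $p_*(\varepsilon)\to0$. Comparing the two estimates gives the bound.

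On a $2k$-cycle the estimate for $f_1$ is attained. So is the estimate for $f_*$: use the weights of the subgraph algorithm, perturbed so that the two perfect matchings have different weights. ∎

## IV. EXAMPLES

**Example 1 (the subgraph algorithm on a cycle).** On a $2k$-cycle, the subgraph algorithm fails on a $k$-sparse signal only when the support is a perfect matching and the flow has a common direction. Its failure probability is $(4+o(1))(p/2)^k$. Its gain over (1) therefore tends to $\big(\tfrac12\binom{2k}k\big)^{1/k}$ as $\varepsilon\to0$. This is about $3.14$ for the $20$-cycle simulated in [1], and it tends to $4$ as $k\to\infty$.

**Example 2 (the values of $y$ can help much more).** In the complete graph on $m$ vertices, any two edges lie on a cycle of length at most four. Thus $\beta(p)=\Pr(|S_p|\ge2)$, and Corollary 1 gives $p_*(1/2)=O(m^{-2})$. For $p=o(m^{-3/2})$, however, the support is a matching with probability tending to one. Pairing the vertices with opposite nonzero measurements then recovers the signal. So Theorem 1 does not extend to weights that depend on all of $y$.

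**Example 3 (three nonzeros per column).** Replace $A$ by the $6\times4$ boundary matrix that maps the faces of a tetrahedron to its edges. Its nullspace is spanned by a vector with entries $\pm1$, so (1) fails with probability $\Theta(p^2)$. Now discard every column that meets a zero measurement. Two faces touch only five edges. If at most two faces are active, some column is therefore discarded, and the remaining columns are independent. The failure probability drops to $O(p^3)$. The gain is thus at least of order $\varepsilon^{-1/6}$, which is unbounded as $\varepsilon\to0$.

## V. CONCLUSION

For random signals on any graph, the support of the measurements is worth at most a constant factor in density to weighted $\ell_1$-minimization. Up to that factor, the threshold of the best such decoder is the density at which the support first contains half of a cycle. For small failure probability the best constant is $4$. We do not know whether $4$ can replace $2K$ in Corollary 1.
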